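# Exact Perturbation Bounds for Linear Equations with a Prescribed Midpoint

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Rohn's perturbation theorem bounds the solutions of $Ax=b$ for $|A-A_c|\le\Delta$ and $|b-b_c|\le\delta$ whenever $\varrho(|A_c^{-1}|\Delta)<1$, and its bounds are exact for $A_c=I$. Under the same spectral condition, we ask for which other midpoints $A_c$ an efficient method can be exact. Let $k$ be the number of columns of $A_c$ with more than one nonzero entry. We compute the exact bounds in time $2^k$ times a polynomial. Conversely, we embed the maximum cut problem into *every* well-conditioned midpoint with large $k$, choosing only $\Delta$, $b_c$ and $\delta$. For a polynomial-time computable sequence of $n\times n$ midpoints with $\varrho(|A_c^{-1}||A_c|)$ bounded, the problem is therefore polynomial if $k=O(\log n)$, NP-hard if $k\ge n^{\Omega(1)}$, and, under the Gap Exponential Time Hypothesis, not polynomial if $k/\log n\to\infty$.

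**Keywords:**
Interval linear equations, exact bounds, Hansen's optimality result, computational complexity.

---

The theorem of Rohn [1] ends with an optimality statement for the single midpoint $A_c=I$. One might hope to extend it to midpoints close to $I$ by choosing the approximate inverses $R$, $M$ or the correction terms more carefully. We show that exact bounds remain computable in polynomial time when logarithmically many columns of $I$ are replaced by arbitrary ones. We also show that, among well-conditioned midpoints and under Gap-ETH, no method goes further. The changed entries may be arbitrarily small, and their signs and positions do not matter.

Notation: absolute values and inequalities are entrywise, $\varrho$ is the spectral radius, and $\|\cdot\|$ is the 1-norm. We write $e$ for the vector of ones, $e_j$ for the $j$th column of $I$, and $D_y$ for the diagonal matrix with diagonal $y$. We put $\operatorname{sgn}0=1$. All data are rational, and running times refer to their binary length.

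Data $A_c$, $\Delta\ge0$, $b_c$, $\delta\ge 0$ are *admissible* if $A_c$ is nonsingular and $\varrho(|A_c^{-1}|\Delta)<1$. This is exactly the case in which the matrices $R$, $M$ of [1] exist [2]. By the Oettli–Prager theorem [3], the solutions of all the perturbed systems form the set

$$X=\{x:\ |A_cx-b_c|\le\Delta|x|+\delta\}.$$

For admissible data $X$ is compact, and the *exact bounds* are $\underline x_i=\min_X x_i$ and $\overline x_i=\max_X x_i$.

A column is *coupled* if it has at least two nonzero entries, and $k(A_c)$ is the number of coupled columns of $A_c$. We write $\chi(A_c)=\varrho(|A_c^{-1}||A_c|)$ for Bauer's optimally scaled condition number [4]. Graphs may have parallel edges, but no loops or isolated vertices. The largest number of edges in a cut of a graph $\Gamma$ is $\operatorname{mc}(\Gamma)$.

**Theorem.** (a) *For all admissible data, with $k=k(A_c)$, the exact bounds can be found by solving at most $2^{k+1}n$ convex quadratic programs, in total time $2^k$ times a polynomial.*

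(b) *There are a polynomial $C$ and a deterministic polynomial-time algorithm with the following property. The input is any nonsingular matrix $A_c$, an integer $\kappa>\chi(A_c)$, a rational number $0<\lambda\le1/C(\kappa)$, and any graph $\Gamma$ with $\mu\ge1$ edges and*

$$m\le\lambda^5\,k(A_c)$$

*vertices. The output consists of $\Delta\ge0$, $b_c$, $\delta\ge0$, an index $q$ and rational numbers $\alpha,\beta$ such that*

$$\varrho(|A_c^{-1}|\Delta)<C(\kappa)\lambda,\qquad |\alpha\overline x_q+\beta-\operatorname{mc}(\Gamma)|\le C(\kappa)\lambda\mu. \tag{1}$$

**Proof.** Write $B=A_c^{-1}$. Since $A_ce_j=ae_i$ is equivalent to $Be_i=e_j/a$, we have $k(B)=k(A_c)=k$. Reordering the equations, or multiplying them by nonzero numbers, changes neither $X$ nor $|B|\Delta$ nor $k$. Parts 1) and 2) prove (a), and parts 3) to 9) prove (b).

1) We first reduce each pair of bounds to at most $2^{k+1}$ equations. We may assume that $A_ce_j=Be_j=e_j$ for each uncoupled column $j$. Fix $i$. Let $P$ be the diagonal projection onto the coordinate $i$ and the coordinates of the coupled columns, and put $P'=I-P$. Then $BP'=P'$ and $|B|=|B|P+P'$.

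Since $\Delta P'\le\Delta|B|$, the matrix $N=(I-\Delta P')^{-1}\ge I$ exists. The positive vector $z=(I-\Delta|B|)^{-1}e$ satisfies $z-N\Delta|B|Pz=Ne>0$. Hence

$$\varrho(|B|PN\Delta)=\varrho(N\Delta|B|P)<1. \tag{2}$$

Put $x_c=Bb_c$ and $r(g)=N(\Delta|g|+\delta)\ge0$. For each diagonal matrix $Y$ with $|Y|=P$, consider the equation

$$g=x_c+BYr(g). \tag{3}$$

By (2), its right-hand side is a contraction in a weighted maximum norm, so it has a unique solution $g^Y$. We claim that

$$\underline x_i=\min_Y g^Y_i,\qquad \overline x_i=\max_Y g^Y_i. \tag{4}$$

To see that each $g_i^Y$ is attained, write $g=g^Y$ and $r=r(g)$, and set $u=Yr+P'D_{\operatorname{sgn}g}\,r$. The point $x=x_c+Bu=g+P'D_{\operatorname{sgn}g}\,r$ satisfies $|x|=|g|+P'r$. Therefore $|A_cx-b_c|=|u|=r=\Delta|x|+\delta$. Thus $x\in X$ and $x_i=g_i$.

Conversely, let $x\in X$, and put $u=A_cx-b_c$ and $g=x_c+BPu$. Then $x=g+P'u$, so $x_i=g_i$. From $|u|\le\Delta(|g|+P'|u|)+\delta$ we get $|u|\le r(g)$. Hence $Pu=\Theta r(g)$ for a diagonal matrix $\Theta$ with $|\Theta|\le P$. On the range of $P$ define the affine map

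$$H(v)=v-\Theta N\big(\Delta D_{\operatorname{sgn}g}(x_c+Bv)+\delta\big).$$

It is injective by (2), and $H(Pu)=0$. For $v^Y=Yr(g^Y)$ we have

$$YH(v^Y)=Pr(g^Y)-Y\Theta N(\Delta D_{\operatorname{sgn}g}\,g^Y+\delta)\ge0 .$$

No vector $p$ satisfies $p^TH(v^Y)>0$ for all $Y$, as the choice $Y=-PD_{\operatorname{sgn}p}$ shows. By the separation theorem, $0$ is a convex combination of the vectors $H(v^Y)$. By injectivity, $Pu$ is the same combination of the $v^Y$. So $g$ is a convex combination of the $g^Y$, which proves (4).

2) Next we solve (3). It has the form $g=a+Q|g|$ with $\varrho(|Q|)<1$. Put $\zeta=(I-|Q|)^{-1}e$, $\eta=(I-|Q|^T)^{-1}e$ and $\Omega=D_\eta D_\zeta^{-1}$. For any vector $t$, the Cauchy–Schwarz inequality and $|Q|\zeta\le\zeta$ give $(Qt)_l^2\le\zeta_l\sum_j|Q_{lj}|t_j^2/\zeta_j$. Multiplying by $\eta_l/\zeta_l$, summing, and using $|Q|^T\eta\le\eta$, we obtain $(Qt)^T\Omega Qt\le t^T\Omega t$. Hence the program

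$$\min\{\,t^T\Omega t-(a+Qt)^T\Omega(a+Qt):\ -t\le a+Qt\le t\,\}$$

is convex. On the feasible set its objective is nonnegative, and it vanishes exactly when $t=|a+Qt|$, that is, when $t=|g^Y|$. Convex quadratic programs can be solved exactly in polynomial time [5]. Together with (4), this proves (a).

3) We turn to (b). Until the end of the proof, $O(\cdot)$ hides factors bounded by fixed polynomials in $\kappa$. The polynomial $C$ is chosen last, so each of the finitely many quantities of order $O(\lambda)$ below may be assumed smaller than any given absolute constant. Put $\tau=1/\lceil\sqrt n\,\rceil$. Since $n\ge k\ge\lambda^{-5}$,

$$\tau\log^2n=O(\lambda^2),\qquad 1/(n\tau)=O(\lambda^2). \tag{5}$$

We begin by scaling $A_c$. Let $z^T=e^T(\kappa I-|B||A_c|)^{-1}>0$ and $y^T=z^T|B|>0$, so that $y^T|A_c|\le\kappa z^T$. Replace $A_c$ by $D_yA_cD_z^{-1}$. Data constructed for this matrix can be scaled back, which preserves the spectral radius in (1) and multiplies $\overline x_q$ by a known positive number. Now each column of $B$ has norm $1$, and each column of $A_c$ has norm at most $\kappa$.

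Because $(BA_c)_{ii}=1$, each row of $B$ has an entry of modulus at least $1/\kappa$. Each column has at most $\kappa$ such entries. The $n-k$ uncoupled columns of $B$ have their nonzero entries in distinct rows; select these entries. In each of the other $k$ rows choose an entry of modulus at least $1/\kappa$. The chosen entries occupy at least $k/\kappa$ columns, all coupled; select one from each of these columns.

The selected entries lie in distinct rows and columns. By reordering and scaling the equations, we move them to the diagonal and make them equal to $1$. Put $F=B-I$ and $\gamma_j=\|Fe_j\|$. We have obtained an index set $J$ such that

$$F_{jj}=0,\quad \gamma_j\le\kappa\quad(j\in J),\qquad |J|\ge n/\kappa,\qquad |K|\ge k/\kappa, \tag{6}$$

where $K=\{j\in J:\gamma_j>0\}$.

4) We shall need a combination of the rows of $F$ whose $j$th entry is comparable to $\gamma_j$ for many $j$ at once. It is supplied by the following statement.

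*Let $a_j$, $j\in T$, be nonzero vectors of a common dimension $n'\le n$, and let $\pi\ge0$ be a vector of that dimension with $\|\pi\|\le1$. In polynomial time one can find $w$ such that $\pi^T|w|=O(\log n)$ and*

$$\|a_j\|/8\le|w^Ta_j|\le8\|a_j\|\quad\text{for at least }3|T|/8\text{ indices }j. \tag{7}$$

We may assume $\|a_j\|=1$. The function

$$\varphi(t)=\frac{16}{16+t^2}-\frac1{1+16t^2}$$

takes values in $[0,1]$ and is 5-Lipschitz. It is at most $1/5$ unless $1/8\le|t|\le8$. Let $Z,Z_1,Z_2,\dots$ be independent standard Cauchy variables. Then $\sum_i\sigma_iZ_i$ has the distribution of $\|\sigma\|Z$, and convolution of Cauchy densities gives

$$\mathbb E\,\frac{\theta^2}{\theta^2+(t+sZ)^2}=\frac{\theta(\theta+s)}{(\theta+s)^2+t^2}\qquad(\theta>0,\ s\ge0).$$

Using this with $\theta=4$ and $\theta=1/4$, we can evaluate

$$\Psi_l(w_1,\dots,w_l)=\frac1{|T|}\sum_{j\in T}\mathbb E\,\varphi\Big(\sum_{i\le l}w_i(a_j)_i+\sum_{i>l}Z_i(a_j)_i\Big)$$

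exactly in rational arithmetic. In particular $\Psi_0=4/5-1/5=3/5$.

Put $\nu=200n$ and $\Lambda=1+\lceil\log_2\nu\rceil$. For $l=1,\dots,n'$ in turn, choose $w_l$ among the multiples of $1/\nu$ in $[-\nu,\nu]$ to maximize $\Psi_l-\pi_l|w_l|/(20\Lambda)$. To estimate the maximum, let $Z'$ be $Z$ clipped to $[-\nu,\nu]$ and rounded towards zero to this grid. Since $\Pr(|Z|>t)\le1/t$, we have $\mathbb E|Z'|\le\Lambda$ and

$$\mathbb E\,\Psi_l(w_1,\dots,w_{l-1},Z')\ge\Psi_{l-1}-5/\nu-1/\nu .$$

The chosen $w_l$ therefore satisfies $\Psi_l-\pi_l|w_l|/(20\Lambda)\ge\Psi_{l-1}-6/\nu-\pi_l/20$. Summation over $l$ yields

$$\frac1{|T|}\sum_{j\in T}\varphi(w^Ta_j)-\frac{\pi^T|w|}{20\Lambda}\ \ge\ \frac35-\frac3{100}-\frac1{20}\ >\ \frac12 .$$

Hence $\pi^T|w|\le10\Lambda$. The fraction $f$ of indices satisfying (7) obeys $f+(1-f)/5\ge1/2$, so $f\ge3/8$.

5) We now find an index $q\in J$, a set $S\subseteq K\setminus\{q\}$ with $|S|=m$, and a vector $w$ vanishing on $S\cup\{q\}$, such that $c=F^Tw$ satisfies

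$$\gamma_j/16\le|c_j|\le8\gamma_j,\qquad \sum_{i\in S}|F_{ij}|\le\lambda^2\gamma_j,\qquad |F_{qj}|\le4\kappa\gamma_j/n\qquad(j\in S), \tag{8}$$

$$|w|^T|F|e_j=O(\log n)\,\gamma_j\qquad(j\in S\cup\{q\}). \tag{9}$$

Let $f_j=Fe_j/\gamma_j$ for $j\in K$ and $f_j=0$ for $j\in J\setminus K$, and write $f_{ij}=(f_j)_i$. Distribute the elements of $K$ one at a time among $p=\lceil2/\lambda^2\rceil$ classes. Put each $j$ into a class minimizing the sum of $|f_{ij}|+|f_{ji}|$ over its present members $i$. In the end, the sum of $|f_{ij}|$ over all ordered pairs within classes is at most $|K|/p$. So for at least half of the $j\in K$, the sum of $|f_{ij}|$ over $i$ in the class of $j$ is at most $2/p\le\lambda^2$. Some class contains a set $T_0$ of such indices with

$$|T_0|\ge|K|/(2p)\ge\lambda^2k/(6\kappa)\ge4 .$$

By (6), some $q\in J$ has $\sum_{j\in T_0}|f_{qj}|\le\kappa|T_0|/n$. Delete from $T_0$ the index $q$ and all $j$ with $|f_{qj}|>4\kappa/n$. The remaining set $T$ has at least $|T_0|/2$ elements.

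Let $L$ be the complement of $T\cup\{q\}$ in $\{1,\dots,n\}$. For $j\in T$, the restriction $a_j$ of $f_j$ to $L$ satisfies $1\ge\|a_j\|\ge1-\lambda^2-4\kappa/n\ge1/2$. Apply part 4) to these vectors, with $\pi$ the restriction to $L$ of

$$\frac12|f_q|+\frac1{2|T|}\sum_{j\in T}|f_j| ,$$

and extend $w$ by zeros. Then (9) holds for $q$. By Markov's inequality it also holds for all but at most $|T|/8$ indices in $T$. At least $|T|/4\ge\lambda^2k/(48\kappa)\ge m$ indices in $T$ therefore satisfy both (7) and (9). Any $m$ of them form the required set $S$.

6) We can now define the data. Identify the vertices of $\Gamma$ with $S$. Let $\Gamma_{ij}$ be the number of edges between $i$ and $j$, let $d$ be the vector of degrees, and put $W_{ji}=\Gamma_{ij}/d_i$. Then $\|d\|=2\mu$, and each column of $W$ sums to $1$. Set

$$\begin{aligned}
\Delta_{ji}&=\lambda W_{ji}|c_i|/|c_j|, & \delta_j&=2d_j/|c_j| &&(i,j\in S),\\
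\Delta_{qi}&=2\tau|c_i|, & \Delta_{ql}&=\tau|w_l| &&(i\in S,\ l\notin S),
\end{aligned}$$

and let all other entries of $\Delta$ and $\delta$ be zero. With $\omega=\kappa n\mu\,(1+\max_{j\in S}1/|c_j|)$, set

$$x^\circ_j=-d_j/c_j\ \ (j\in S),\qquad x^\circ_q=0,\qquad x^\circ_l=\omega\operatorname{sgn}w_l\ \ \text{otherwise},$$

$$b_c=A_cx^\circ-\tau\omega\|w\|e_q .$$

To estimate the spectral radius, let $y_j=|c_j|$ for $j\in S$, $y_q=1$, and $y_l=0$ otherwise. The vector $y^T\Delta$ has entries $(\lambda+2\tau)|c_i|$ on $S$ and $\tau|w_l|$ elsewhere. For $j\in S\cup\{q\}$ we have $\gamma_j=O(y_j)$, so (5), (8) and (9) give

$$(y^T\Delta|B|)_j\le(\lambda+2\tau)(y_j+8\kappa\gamma_j)+O(\tau\log n)\gamma_j=O(\lambda)\,y_j .$$

The rows of $\Delta|B|$ outside $S\cup\{q\}$ vanish. Hence $\varrho(|B|\Delta)=\varrho(\Delta|B|)=O(\lambda)$, which is the first inequality in (1).

7) Next we describe $X$. Write $x=x^\circ+Bh=x^\circ+h+Fh$, so that $A_cx-b_c=h+\tau\omega\|w\|e_q$. For $x\in X$, the vector $h$ must vanish outside $S\cup\{q\}$. We parametrize such vectors $h$ by $v\in\mathbb R^S$ and $t\in\mathbb R$, and define $\xi\in\mathbb R^S$, through

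$$h_j=v_j/c_j,\quad \xi_j=c_jx_j\quad(j\in S),\qquad h_q=\tau t .$$

Then $x\in X$ if and only if

$$|v|\le2d+\lambda W|\xi|,\qquad \big|\,t+\omega\|w\|\,\big|\le2\|\xi\|+|w|^T|x| . \tag{10}$$

We have $\xi_j=v_j-d_j+c_j(Fh)_j$ and $x_q=\tau t+(Fh)_q$. So (5), (6), (8) and (9) give, for all $v$ and $t$,

$$\begin{aligned}
\|\xi-(v-d)\|&=O(\lambda^2\|v\|+\tau|t|),\\
|x_q/\tau-t|&=O(\lambda^2\|v\|),\\
|w|^T|x|&\le\omega\|w\|+O(\log n)(\|v\|+\tau|t|).
\end{aligned} \tag{11}$$

Suppose in addition that

$$\|v\|=O(\mu),\qquad |t|=O(\mu\log n). \tag{12}$$

Then $\|v\|+|t|\le n\mu$, so $\|Fh\|\le\kappa\|h\|\le\omega$. Thus $w_lx_l\ge0$ for every $l$, and

$$|w|^T|x|=w^Tx=\omega\|w\|+e^Tv+\tau c_qt .$$

Here $\tau c_qt=O(\lambda^2\mu)$ by (5) and (9). Put $\Phi(v)=e^Tv+2\|v-d\|$. Under (12) we have shown that

$$\begin{aligned}
\|\xi-(v-d)\|&=O(\lambda^2\mu),\\
x_q/\tau&=t+O(\lambda^2\mu),\\
2\|\xi\|+|w|^T|x|-\omega\|w\|&=\Phi(v)+O(\lambda^2\mu).
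\end{aligned} \tag{13}$$

The $j$th term of $\Phi$ takes the same value at $v_j=2d_j$ and at $v_j=-2d_j$. The cut breaks these ties, as follows. For any $v$, put $s=\operatorname{sgn}(v-d)$ and $\varepsilon=D_sv-2d$. Then $|v_j-d_j|=(2-s_j)d_j+\varepsilon_j$, and therefore

$$\Phi(v)=8\mu+(2e+s)^T\varepsilon, \tag{14}$$

$$(2e+s)^TW|v-d|=6\mu+4\operatorname{cut}(s)+(2e+s)^TW\varepsilon . \tag{15}$$

Here $\operatorname{cut}(s)$ is the number of edges $ij$ with $s_i\ne s_j$. For (15), note that an edge $ij$ contributes $(2+s_j)(2-s_i)+(2+s_i)(2-s_j)=8-2s_is_j$.

8) We estimate $\overline x_q$ from above. Let $x\in X$ maximize $x_q$. Since $x^\circ\in X$, we have $x_q\ge0$.

The first inequality in (10) gives $\|v\|\le4\mu+\lambda\|\xi\|$. With the first line of (11), this shows that $\|v\|$ and $\|\xi\|$ are $O(\mu+\tau|t|)$. If $t\ge0$, then (10) and the third line of (11) give $t=O(\log n)(\mu+\tau|t|)$. If $t<0$, then $x_q\ge0$ and the second line of (11) give $|t|=O(\lambda^2\|v\|)$. In either case $|t|\le O(\mu\log n)+O(\lambda^2)|t|$. Hence (12) holds, and $\|\xi\|=O(\mu)$.

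By (10) and (13), $x_q/\tau\le\Phi(v)+O(\lambda^2\mu)$. Also $\varepsilon\le|v|-2d\le\lambda W|\xi|$, so (13) and (14) give

$$\Phi(v)\le8\mu+\lambda(2e+s)^TW|v-d|+O(\lambda^3\mu).$$

The last term of (15) is at most $3\lambda\|\xi\|=O(\lambda\mu)$. Thus

$$\overline x_q/\tau\le8\mu+6\lambda\mu+4\lambda\operatorname{mc}(\Gamma)+O(\lambda^2\mu). \tag{16}$$

9) It remains to find a point of $X$ that matches (16). Let $s\in\{\pm1\}^S$ define a maximum cut. On the convex set $\|v\|\le5\mu$, $|t|\le20\mu$, consider the continuous map

$$(v,t)\mapsto\Big(D_s(2d+\lambda W|\xi|),\ \ 2\|\xi\|+|w|^T|x|-\omega\|w\|\Big).$$

The estimates (13) apply on this set, and $\|\xi\|\le8\mu$ and $|\Phi(v)|\le19\mu$ there. So the set is mapped into itself, and Brouwer's theorem gives a fixed point.

At the fixed point both inequalities in (10) are equalities. Hence $x\in X$ and $x_q/\tau=\Phi(v)+O(\lambda^2\mu)$. Moreover $\operatorname{sgn}(v-d)=s$ and $\varepsilon=\lambda W|\xi|\ge0$. Now (13), (14) and (15) give

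$$\overline x_q/\tau\ge8\mu+6\lambda\mu+4\lambda\operatorname{mc}(\Gamma)-O(\lambda^2\mu).$$

With (16), this proves (1) for the scaled system, with $\alpha=1/(4\lambda\tau)$ and $\beta=-2\mu/\lambda-3\mu/2$. All constructions in parts 3) to 6) are deterministic and take polynomial time. □

Two of the consequences below depend on standard hypotheses. *Gap-ETH* [6, 7] is used in this form: for some $\eta>0$, no algorithm running in time $2^{o(N)}$ distinguishes satisfiable 3-CNF formulae with $N$ clauses from those in which every assignment violates at least $\eta N$ clauses. *SETH* [8] says that for each $\eta\in(0,1)$ there is $\ell$ such that $\ell$-SAT in $k$ variables cannot be decided in time $(2-\eta)^k$ times a polynomial.

**Corollary.** *Fix a sequence of nonsingular $n\times n$ matrices $A_n$, computable in time polynomial in $n$. Consider the problem of finding the exact bounds, given $n$ and admissible data with $A_c=A_n$.*

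(i) *If $k(A_n)=O(\log n)$, the problem is solvable in polynomial time.*

(ii) *If $k(A_n)/\log n\to\infty$ and $\chi(A_n)$ is bounded, then under Gap-ETH it is not solvable in polynomial time.*

(iii) *If $k(A_n)\ge n^{\gamma}$ for some $\gamma>0$ and all large $n$, and $\chi(A_n)=n^{o(1)}$, then it is NP-hard.*

*Statements* (ii) *and* (iii) *remain true if $\varrho(|A_c^{-1}|\Delta)$ is required to be below any fixed positive number.*

(iv) *If instead $A_c$ is part of the input, then under SETH the base $2$ in the running time in* (a) *cannot be lowered, even for unit triangular $A_c$ and $\varrho(|A_c^{-1}|\Delta)=0$.*

**Proof.** 1) Statement (i) is immediate from (a). For (ii) and (iii) we recall a standard reduction (cf. [9]). Given a 3-CNF formula with $N$ clauses, introduce a new variable $g$ for each clause. Take a vertex $0$ and two complementary literal vertices for each variable that occurs. For a clause $a\vee b\vee c$, add the triangles $\{a,b,g\}$ and $\{\neg g,c,0\}$, discarding loops if literals repeat. Join each complementary pair by twice as many parallel edges as there are triangles meeting it.

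A triangle contributes $0$ or $2$ to a cut, so some maximum cut separates all complementary pairs. Read the side containing $0$ as false. With the best value of $g$, the two triangles of a clause contribute $4$ if the clause is satisfied and $2$ otherwise. So $\operatorname{mc}(\Gamma)$ is a known number minus twice the least number of violated clauses, and $m,\mu=O(N)$.

2) For (ii), fix an integer $\kappa>\sup_n\chi(A_n)$. Fix a constant $\lambda\le1/C(\kappa)$ so small that the error in (1) is less than $\eta N$. Take the least $n$ with $k(A_n)\ge m/\lambda^5$. Since $k(A_n)/\log n\to\infty$, we have $n=2^{o(N)}$. By (b), a polynomial-time algorithm for the exact bounds would solve the gap problem in time $2^{o(N)}$.

For (iii), take $\kappa=\lceil n^\theta\rceil$, with a rational $\theta>0$ so small that $C(\kappa)^5\le n^{\gamma/2}$ for large $n$. Then $\kappa>\chi(A_n)$ for large $n$. Put $\lambda=1/(3\mu C(\kappa))$. The condition $m\le\lambda^5k(A_n)$ holds for a suitable $n$ polynomial in $N$, and (1) determines $\operatorname{mc}(\Gamma)$ by rounding.

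In both arguments $\lambda$ may be decreased by any constant factor. This gives the assertion about the spectral radius.

3) For (iv), take an $\ell$-CNF formula in $k$ variables, with truth values $\pm1$. Begin with the equations $x_j=b_j$, where $b_j\in[-1,1]$ and $j\le k$. For each clause, with variable set $V$, and each $\sigma\in\{\pm1\}^V$ satisfying it, put $a=\sum_{j\in V}\sigma_jx_j-|V|+1$. Add two unknowns defined by the unperturbed equations $x'=a$ and $x''=a+2\ell$. Then

$$(|x'|+|x''|)/2=\ell+\max\{a,0\}.$$

The function $\max\{a,0\}$ is convex. At a vertex of $[-1,1]^k$ it equals $1$ if $x$ agrees with $\sigma$ on $V$, and $0$ otherwise.

Add a last unknown with the constraint $|x_n|\le\sum(|x'|+|x''|)/2$, the sum running over all these pairs. This is the only nonzero row of $\Delta$. Then $\overline x_n$ is a known number plus the largest number of simultaneously satisfiable clauses. The midpoint is unit lower triangular with at most $k$ coupled columns, and $|A_c^{-1}|\Delta=\Delta$ is nilpotent. For fixed $\ell$ the system has polynomial size. □

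The condition on $\chi$ covers many familiar midpoints. We have $\chi(A_c)=1$ for every nonsingular triangular matrix, and $\chi(A_c)\le(1+\theta)/(1-\theta)$ if $\varrho(|I-A_c|)\le\theta<1$. In particular, the problem is NP-hard for the midpoint obtained from $I$ by putting $2^{-n}$ into the off-diagonal positions of the first *row*. It is polynomial if the first *column* is changed instead. For the midpoints in (iii), no polynomial-time choice of $R$, $M$ or of the correction terms in [1] gives exact bounds for all admissible data, unless P = NP. These lower bounds concern exact or highly accurate endpoints, and say nothing about relative overestimation of the width.

Some restriction on the midpoint is needed in (ii) and (iii). Let $n\ge2$ and $A_c^{-1}=B=ee^T+I/10$, so that $k(A_c)=n$. Admissibility implies $e^T\Delta e\le\varrho(B\Delta)<1$. Suppose that $|A-A_c|\le\Delta$, $Ax=e_j$ and $x_i=0$, and put $v=A_cx$. Then $x_l=(v_l-v_i)/10$ for all $l$, so $\|v-e_j\|\le\|v\|/10$. This gives $\|v\|\le10/9$ and $x_i=e^Tv+v_i/10\ge7/9$, a contradiction. By continuity, $A^{-1}>0$ for every such $A$.

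Now let $x^*\in X$ be the solution of $x^*=B(b_c+\delta)+B\Delta|x^*|$. For $x\in X$, the vector $A_c(x^*-x)-\Delta(|x^*|-|x|)$ is nonnegative and equals $A(x^*-x)$ for some such $A$. Hence $\overline x=x^*$, which part 2) of the proof of the theorem finds in polynomial time. The lower bounds follow by changing the sign of $b_c$. A classification of ill-conditioned midpoints is left open.

For $k=0$, exact bounds are given by the closed formulae of Hansen [10], Bliek [11] and Rohn [12], and of Ning and Kearfott [13] for diagonal midpoints. Part 1) of the proof of the theorem combines the choice of signs used in the optimality proof in [1] with Rohn's convex hull argument [14], which in general needs $2^n$ equations. The method of [14] is faster when signs of the inverses are known, and that of Jansson [15] is fast when $X$ meets few orthants. Those conditions involve the radii, whereas (a) depends on the midpoint alone. Polynomial solvability of absolute value equations under a spectral condition as in part 2) is due to Zamani and Hladík [16].

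NP-hardness of the exact bounds was proved by Rohn and Kreinovich [17]; see [18, 19] for band matrices and other restricted classes. In those results the reduction is free to design the midpoint, while in (b) the midpoint is given. The scaling in part 3) is Bauer's [4]. Part 4) uses Cauchy variables to measure 1-norms, as in Indyk [20], together with the method of conditional expectations.
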